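# Network-Independent Budget Multipliers for Projected Opinion Dynamics with Very Weak Antagonism

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far an agent's opinion on resource allocation can move when every budget in its social network changes by at most one unit. We work in the projected opinion dynamics model of Wankhede, Mandal, Martínez and Tallapragada, on undirected networks whose antagonistic relations are absent or very weak. For any finite list of price vectors, we identify the smallest closed convex set that contains all such responses. When the agents share a price vector, the largest possible reallocation lies within a factor of two of a price-weighted harmonic sum. For $m$ equally priced topics we compute it exactly, and it equals $\ln m+\gamma+O(m^{-2})$. Under shared prices, we also show that raising a single budget lowers none of its owner's equilibrium allocations, while cutting many budgets can raise some agent's spending by a logarithmic multiple of the largest cut.

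## I. Introduction

Budgets are revised often and are seldom known exactly. An isolated agent that gains or loses one unit of a resource changes its allocation by at most one unit. In a social network, its neighbors copy part of this change and pay for it on other topics, and those adjustments are copied in turn. Can a large network turn small budget changes into a large change of opinion? We show that, under shared prices and very weak antagonism, amplification does occur, but the number of topics limits it however large the network is.

*Literature review:* In the models of Taylor [2] and of Friedkin and Johnsen [3], limiting opinions are averages of fixed inputs, so perturbations of these inputs are never amplified. Wankhede et al. [1] couple the topics through hard budgets. They prove that the equilibrium is unique under very weak antagonism, and they give conditions for an agent in a friendly network to exhaust its budget. Their analysis keeps the budgets fixed. Thota and Bizyaeva [4] study how subspace constraints affect sensitivity to inputs in a different, nonlinear model.

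Sensitivity theory is available for variational inequalities [5], [6] and for network games [7], [8]. Its constants depend on the instance, for example through the modulus of strong monotonicity.

Our analysis leads to successive projections onto hyperplanes. These stay bounded by a theorem of Aharoni, Duchet and Wajnryb [9], extended in [10], [11]. Path lengths of such iterations are studied in [12]. We borrow two further ideas. One is to control a diffusively coupled system by its largest distance to a convex set [13], [14]. The other is to track the one-dimensional potential of a mass distribution [15].

*Statement of contributions:* The following results hold for undirected networks with very weak antagonistic relations.

1. For any finite list of price vectors, the responses of all networks have the same closed convex hull as one orbit of Euclidean projections in $\mathbb R^m$. This hull is compact, it also bounds transients, and paths of friends already generate it (Section IV).
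2. For a shared price vector, we determine the worst-case amplification within a factor of two. We determine it exactly when all topics cost the same (Section V).
3. For a shared price vector, we find the exact amplification of a single budget change, and its order of magnitude for any given number of changes (Section VI).

*Notation:* We write $x^j$ for the $j$th entry of $\mathbf x$, $\mathbf 1$ for the vector of ones, $a^+=\max\{a,0\}$, and $\gamma$ for Euler's constant. The norm $\|\cdot\|$, the distance $\operatorname{dist}$ and the projection $\mathcal P_{\mathcal S}$ are Euclidean. The subspace of vectors supported in $S$ is $\mathbb R^S$. We use the hyperplanes
$$\mathcal Z_j=\{\mathbf x: x^j=0\},\qquad \mathcal B(\mathbf c,\tau)=\{\mathbf x:\mathbf c^\top\mathbf x=\tau\}.$$
For $\mathbf c>\mathbf 0$, let $|\mathbf x|_{\mathbf c}=\sum_j c^j|x^j|$ and $|\mathbf x|^+_{\mathbf c}=\sum_j c^j(x^j)^+$.

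## II. Preliminaries

We say that a set $\mathcal G$ is *invariant* for a hyperplane $\mathcal H$ if $\mathcal P_{\mathcal H}(\mathcal G)\subseteq\mathcal G$. We need one known theorem and one elementary fact.

**Theorem 2.1** (***Successive projections*** [9]). Given finitely many hyperplanes in $\mathbb R^m$, every sequence obtained by projecting a point successively onto them, in any order and with repetitions, is bounded. •

**Lemma 2.2** (***Sign of the gradient***). Let $\mathcal G$ be nonempty, closed, convex and invariant for $\mathcal H=\{\mathbf x:\mathbf u^\top\mathbf x=\tau\}$. Let $\rho=\frac12\operatorname{dist}(\cdot,\mathcal G)^2$. Then $\mathbf u^\top\nabla\rho(\mathbf x)\ge0$ if $\mathbf u^\top\mathbf x\ge\tau$, and $\mathbf u^\top\nabla\rho(\mathbf x)\le0$ if $\mathbf u^\top\mathbf x\le\tau$.

*Proof:* The function $\rho$ is convex and $C^1$, with $\nabla\rho(\mathbf x)=\mathbf x-\mathcal P_{\mathcal G}(\mathbf x)$. Since $\mathcal P_{\mathcal H}$ is nonexpansive and maps $\mathcal G$ into itself, $\rho\circ\mathcal P_{\mathcal H}\le\rho$. All points of the line $\mathbf x+\mathbb R\mathbf u$ have the same projection onto $\mathcal H$. So the restriction of $\rho$ to this line is minimized where the line meets $\mathcal H$, and convexity gives the claim. ∎

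## III. Modeling and Problem Setup

We recall the model of [1]. Agents $\mathcal V=\{1,\dots,n\}$ hold opinions $\mathbf z_i\in\mathbb R^m$ on the topics $\mathcal T=\{1,\dots,m\}$. Agent $i$ has prices $\mathbf c_i$, a budget $B_i$, preferences $\mathbf p_i$ and preference weights $\mathbf D_i=\operatorname{diag}(w_i^1,\dots,w_i^m)$. Its opinion lies in $\mathcal K_i=\{\mathbf z_i\ge\mathbf 0:\mathbf c_i^\top\mathbf z_i\le B_i\}$ and obeys
$$\dot{\mathbf z}_i=\mathcal P_{T_{\mathcal K_i}(\mathbf z_i)}(-\mathbf f_i(\mathbf z)),\qquad \mathbf f_i(\mathbf z)=\mathbf D_i(\mathbf z_i-\mathbf p_i)+\sum_k a_{ik}(\mathbf z_i-\mathbf z_k),\tag{1}$$
where $T_{\mathcal K_i}$ is the tangent cone. Let $\mathbf J$ be the constant Jacobian of $\mathbf f$. An *instance* is a choice of $n$ and of all parameters that satisfies the following.

**(SA1)** (***Network and signs***). The weights $a_{ik}=a_{ki}$ define a connected graph, and $a_{ii}=0$. Also, $w_i^j>0$, $\mathbf p_i\ge\mathbf 0$, $\mathbf c_i>\mathbf 0$ and $B_i>0$. •

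**(SA2)** (***Very weak antagonistic relations***). The numbers $\hat w_i^j:=w_i^j-2\sum_{k:\,a_{ik}<0}|a_{ik}|$ satisfy $\eta:=\min_{i,j}\hat w_i^j>0$. •

Assumption (SA2) is (A2) of [1]. It holds in every *friendly* network, meaning one with all $a_{ik}\ge0$. By [1, Theorems 4.1, 4.7 and 5.1], (1) has unique Carathéodory solutions and a unique equilibrium $\mathbf z^*(\mathbf B)$, which is also the Nash equilibrium of the underlying game. The proof of [1, Theorem 4.7] shows that $\mathbf J$ is positive definite.

By Moreau's decomposition, a solution satisfies, for almost every $t$,
$$\dot{\mathbf z}_i=-\mathbf f_i(\mathbf z)-\lambda_i\mathbf c_i+\boldsymbol\nu_i,\tag{2}$$
where $\lambda_i\ge0$, $\boldsymbol\nu_i\ge\mathbf 0$, $\lambda_i(B_i-\mathbf c_i^\top\mathbf z_i)=0$ and $\nu_i^jz_i^j=0$. A feasible point is the equilibrium exactly when such multipliers make the right side of (2) vanish.

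**Definition 3.1** (***Responses and budget multipliers***). Fix a nonempty finite list $\Gamma\subset\mathbb R^m_{>0}$. Consider any instance with all $\mathbf c_i\in\Gamma$, any $\delta>0$, and any positive budgets $\mathbf B'$ with $\max_k|B_k'-B_k|\le\delta$. Each vector
$$\big(\mathbf z_i^*(\mathbf B')-\mathbf z_i^*(\mathbf B)\big)/\delta$$
is called a *response*. For $\Gamma=\{\mathbf c\}$, the *budget multiplier* $\kappa(\mathbf c)$ is the supremum of $|\mathbf x|_{\mathbf c}$ over all responses $\mathbf x$. We write $\kappa_r(\mathbf c)$ for the supremum when at most $r$ budgets change. •

Thus $\kappa(\mathbf c)$ bounds the sum of an agent's changes in expenditure over all topics, per unit of budget change. Its finiteness is not evident, because $n$ and the weights are unrestricted.

*Objectives:* We seek to describe the set of responses and to evaluate $\kappa$ and $\kappa_r$.

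## IV. Response of Opinions to Budget Changes

We first introduce a set that makes no reference to a network.

**Definition 4.1** (***Projection hull***). Let $\mathcal O$ be the set of points reached from $\mathbf 0$ by finitely many projections onto the hyperplanes $\mathcal Z_j$ and $\mathcal B(\mathbf c,\tau)$, where $j\in\mathcal T$, $\mathbf c\in\Gamma$ and $|\tau|\le1$. Let $\mathcal C$ be the closed convex hull of $\mathcal O$. •

**Lemma 4.2** (***Properties of the hull***). The set $\mathcal C$ is compact, satisfies $\mathcal C=-\mathcal C$, and is invariant for all these hyperplanes. It is unchanged if only $\tau=\pm1$ is allowed.

*Proof:* Invariance holds because the projections are affine and map $\mathcal O$ into itself. Symmetry follows by changing the sign of every $\tau$. The projection onto $\mathcal B(\mathbf c,\tau)$ is a convex combination of those onto $\mathcal B(\mathbf c,\pm1)$, which proves the last claim.

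Suppose the orbit of $\mathbf 0$ with $\tau=\pm1$ were unbounded. By nonexpansiveness, so would be the orbit of every point. Concatenating finite sequences of projections would then give one unbounded sequence, contrary to Theorem 2.1. ∎

Now let $\mathbf z(t)$ and $\mathbf z'(t)$ solve (1) with budgets $\mathbf B$ and $\mathbf B'$, and put $\mathbf x=\mathbf z'-\mathbf z$. Let $\hat{\mathbf D}_i=\operatorname{diag}(\hat w_i^1,\dots,\hat w_i^m)$ and $s_{ik}=\operatorname{sign}a_{ik}$. Subtracting the two copies of (2) gives
$$\dot{\mathbf x}_i=-\hat{\mathbf D}_i\mathbf x_i+\sum_k|a_{ik}|(s_{ik}\mathbf x_k-\mathbf x_i)-(\lambda_i'-\lambda_i)\mathbf c_i+\boldsymbol\nu_i'-\boldsymbol\nu_i.\tag{3}$$

**Lemma 4.3** (***Comparison inequality***). Fix $i\in\mathcal V$. Let $\mathcal G=-\mathcal G$ be nonempty, closed, convex, and invariant for every $\mathcal Z_j$ and for $\mathcal B(\mathbf c_i,B_i'-B_i)$. Then $\rho=\frac12\operatorname{dist}(\cdot,\mathcal G)^2$ satisfies, for almost every $t$,
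$$\frac{d}{dt}\rho(\mathbf x_i)\le-2\eta\rho(\mathbf x_i)+\sum_k|a_{ik}|\big(\rho(\mathbf x_k)-\rho(\mathbf x_i)\big).\tag{4}$$

*Proof:* We take the inner product of (3) with $\mathbf v=\nabla\rho(\mathbf x_i)$.

If $\lambda_i'>0$, then $\mathbf c_i^\top\mathbf x_i\ge B_i'-B_i$, so $\mathbf c_i^\top\mathbf v\ge0$ by Lemma 2.2. If $\lambda_i>0$, both inequalities are reversed. Likewise, $\nu_i'^{\,j}>0$ gives $x_i^j\le0$ and $v^j\le0$, while $\nu_i^j>0$ gives $v^j\ge0$. Hence the multiplier terms contribute at most zero.

Lemma 2.2 also gives $v^jx_i^j\ge0$ for every $j$. Since $\mathbf 0\in\mathcal G$,
$$\mathbf v^\top\hat{\mathbf D}_i\mathbf x_i\ge\eta\,\mathbf v^\top\mathbf x_i\ge\eta\|\mathbf v\|^2=2\eta\rho(\mathbf x_i).$$
Finally, $\rho$ is convex and even, so $\mathbf v^\top(s_{ik}\mathbf x_k-\mathbf x_i)\le\rho(\mathbf x_k)-\rho(\mathbf x_i)$. ∎

**Theorem 4.4** (***A bound for all networks and all times***). Consider an instance with prices in $\Gamma$, and let $\max_k|B_k'-B_k|\le\delta$. Then, for all $t\ge0$,
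$$\max_i\operatorname{dist}(\mathbf x_i(t),\delta\mathcal C)\le e^{-\eta t}\max_i\operatorname{dist}(\mathbf x_i(0),\delta\mathcal C).$$
In particular, if $\mathbf z(0)=\mathbf z'(0)$, then $\mathbf x_i(t)\in\delta\mathcal C$ for all $i$ and $t$. Moreover, every response lies in $\mathcal C$.

*Proof:* By Lemma 4.2, (4) holds for every agent with $\mathcal G=\delta\mathcal C$. The function $\bar\rho=\max_i\rho(\mathbf x_i)$ is locally absolutely continuous. At almost every time, its derivative equals that of $\rho(\mathbf x_i)$ for a maximizing $i$. Thus $\dot{\bar\rho}\le-2\eta\bar\rho$, which proves the estimate. Applied to the two equilibria, the estimate forces $\bar\rho=0$. ∎

For the converse, we let the agents of a path perform one projection each.

**Lemma 4.5** (***Paths perform projections***). For $k=1,\dots,N$, let $\mathcal F_k$ have one of two forms:

- $\mathbb R^{S_k}$, in which case we put $\tau_k=0$;
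- $\mathbb R^{S_k}\cap\mathcal B(\mathbf c_k,\tau_k)$, with $S_k\ne\varnothing$, $\mathbf c_k\in\Gamma$ and $|\tau_k|\le1$.

Let $\mathbf y_0=\mathbf 0$ and $\mathbf y_k=\mathcal P_{\mathcal F_k}(\mathbf y_{k-1})$. Then $\mathbf y_N$ is a limit of responses on friendly paths with agents $0,\dots,N$ and budget changes $\delta(0,\tau_1,\dots,\tau_N)$.

*Proof:* Put $S_0=\varnothing$ and $\tau_0=0$. For $\varepsilon\in(0,1)$, let $a_{k-1,k}=\varepsilon^k$. Let $w_k^j=\varepsilon^{N+1}$ for $j\in S_k$, and $w_k^j=1$ otherwise.

Call agent $k$ *tight* if $\mathcal F_k$ has the second form. A tight agent gets $B_k=\mathbf c_k^\top\mathbf 1$ and $\mathbf p_k=\mathbf 1+\mathbf D_k^{-1}\mathbf c_k$. Every other agent gets any $\mathbf c_k\in\Gamma$, with $B_k=\mathbf c_k^\top\mathbf 1+1$ and $\mathbf p_k=\mathbf 1$. By (2), $\mathbf z^*(\mathbf B)=\mathbf 1$, with $\lambda_k=1$ for tight agents.

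Let $\mathbf x^\varepsilon$ minimize $\mathbf x^\top\mathbf J\mathbf x$ subject to $\mathbf c_k^\top\mathbf x_k=\tau_k$ for all tight $k$. The block $(\mathbf J\mathbf x^\varepsilon)_k$ is a multiple of $\mathbf c_k$ if $k$ is tight, and is zero otherwise. For small $\delta>0$, all opinions, the multipliers of tight agents and the slacks of the other agents therefore stay positive at $\mathbf 1+\delta\mathbf x^\varepsilon$. This point is thus the equilibrium for the budgets $B_k+\delta\tau_k$. So each $\mathbf x_k^\varepsilon$ is a response and lies in the compact set $\mathcal C$.

Let $\mathbf x^\varepsilon\to\bar{\mathbf x}$ along a sequence $\varepsilon\to0$. From $(1+\varepsilon)\mathbf x_0^\varepsilon=\varepsilon\mathbf x_1^\varepsilon$ we get $\bar{\mathbf x}_0=\mathbf 0$. For $k\ge1$, the block $\mathbf x_k^\varepsilon$ minimizes
$$\varepsilon^{-k}\sum_{j\notin S_k}(u^j)^2+\|\mathbf u-\mathbf x^\varepsilon_{k-1}\|^2+\varepsilon^{N+1-k}\sum_{j\in S_k}(u^j)^2+\varepsilon\|\mathbf u-\mathbf x^\varepsilon_{k+1}\|^2$$
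over $\mathcal B(\mathbf c_k,\tau_k)$ if $k$ is tight, and over $\mathbb R^m$ otherwise. The last term is absent for $k=N$.

Compare $\mathbf x_k^\varepsilon$ with a fixed $\mathbf u\in\mathcal F_k$. The minimum stays bounded, so $\bar{\mathbf x}_k\in\mathcal F_k$. In the limit we also get $\|\bar{\mathbf x}_k-\bar{\mathbf x}_{k-1}\|\le\|\mathbf u-\bar{\mathbf x}_{k-1}\|$. Hence $\bar{\mathbf x}_k=\mathcal P_{\mathcal F_k}(\bar{\mathbf x}_{k-1})$, and $\bar{\mathbf x}_N=\mathbf y_N$ by induction. ∎

**Theorem 4.6** (***Characterization of responses***). For every finite price list $\Gamma$, the closed convex hull of all responses is $\mathcal C$. The same holds if only friendly paths are allowed.

*Proof:* Theorem 4.4 gives one inclusion. By Lemma 4.5, each point of $\mathcal O$ is a limit of responses on friendly paths. ∎

**Remark 4.7** (***Dependence on the price list***). No bound holds uniformly over price lists. Take $\mathbf c=(1,1)$ and $\mathbf c'=(1,1+\varepsilon)$. Alternating projections onto $\mathcal B(\mathbf c,1)$ and $\mathcal B(\mathbf c',-1)$ converge to the common point of these lines. This point lies in $\mathcal C$, and its second entry is $-2/\varepsilon$. •

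**Remark 4.8** (***The factor 2 in (SA2) cannot be lowered***). Take one topic of price $1$ and fix $\alpha\in(1,2)$. On agents $0,\dots,N$, let $a_{k-1,k}=-\varepsilon^k$, $w_0=1$ and $w_k=\alpha\varepsilon^k$. Given any factor below $\alpha$, (SA2) holds with that factor in place of $2$ once $\varepsilon$ is small.

Scaling row and column $k$ of $\mathbf J$ by $\varepsilon^{-k/2}$ gives a matrix that tends to $\operatorname{diag}(1,\alpha-1,\dots,\alpha-1)$. So $\mathbf J$ is positive definite and the equilibrium is still unique. Choose budgets and preferences as in Lemma 4.5, now with agent $0$ as the only tight agent and $\tau_0=1$. The response solves
$$x_0=1,\qquad x_{k-1}+(\alpha-1-\varepsilon)x_k+\varepsilon x_{k+1}=0,$$
without the $\varepsilon$ terms when $k=N$. Hence $|x_N|\to(\alpha-1)^{-N}$ as $\varepsilon\to0$, which grows exponentially with the number of agents. •

## V. When All Agents Face the Same Prices

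From now on, $\Gamma=\{\mathbf c\}$, with the topics ordered so that $c^1\le\dots\le c^m$. By Theorem 4.6, $\kappa(\mathbf c)=\sup_{\mathbf x\in\mathcal O}|\mathbf x|_{\mathbf c}$. Give topic $j$ the *mass* $\mu_j=(c^j)^2$, write $\mu(S)=\sum_{j\in S}\mu_j$, and put
$$M_k=\mu_1+\dots+\mu_k,\qquad M=M_m,\qquad\theta_k=\frac{\mu_k}{M_k},\qquad H(\mathbf c)=\sum_{k=1}^m\theta_k.$$
Note that $1/k\le\theta_k\le1$, and that $H(\mathbf 1)$ is the $m$th harmonic number. We use the pairing $[\boldsymbol\phi,\mathbf x]=\sum_jc^j\phi^jx^j$. Its maximum over $\boldsymbol\phi\in\{\pm1\}^m$ is $|\mathbf x|_{\mathbf c}$.

Our lower bounds come from paths along which the agents are flexible on more and more topics.

**Lemma 5.1** (***Nested sets of topics***). Let $\varnothing\ne S_1\subset\dots\subset S_N$ and $\boldsymbol\phi\in\{\pm1\}^m$. Put $h_k=\sum_{j\in S_k}\mu_j\phi^j/\mu(S_k)$ and $h_{N+1}=0$. For $\mathcal F_k=\mathbb R^{S_k}\cap\mathcal B(\mathbf c,\tau_k)$, the point $\mathbf y_N$ of Lemma 4.5 satisfies
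$$[\boldsymbol\phi,\mathbf y_N]=\sum_{k=1}^N\tau_k(h_k-h_{k+1}).\tag{5}$$
Consequently, $\kappa_r(\mathbf c)\ge\sum_{k=1}^{\min\{r,N\}}|h_k-h_{k+1}|$.

*Proof:* Put $\tau_0=0$. The vector $\mathbf y_k-\mathbf y_{k-1}$ is the restriction of $\mathbf c$ to $S_k$, multiplied by $(\tau_k-\tau_{k-1})/\mu(S_k)$. Its pairing with $\boldsymbol\phi$ is $(\tau_k-\tau_{k-1})h_k$, and summation by parts gives (5). Now take $\tau_k=\operatorname{sign}(h_k-h_{k+1})$ for $k\le r$ and $\tau_k=0$ otherwise, and apply Lemma 4.5. ∎

We will often use the *opposing signs*. These are $\boldsymbol\phi=-1$ on $S_1$ and, on each $S_k\setminus S_{k-1}$, a constant sign whose product with $h_{k-1}$ is nonpositive. They give $h_1=-1$ and
$$|h_k-h_{k-1}|=\Big(1-\frac{\mu(S_{k-1})}{\mu(S_k)}\Big)\big(1+|h_{k-1}|\big),\qquad 2\le k\le N.\tag{6}$$

Upper bounds must cover every order of projection. For these we pass to a dual process, in which particles on a line jump to their center of mass.

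**Definition 5.2** (***Runs***). A *run* is a sequence $\boldsymbol\xi_0,\dots,\boldsymbol\xi_N$ with centers $g_s=\sum_j\mu_j\xi_s^j/M$. It starts at some $\boldsymbol\xi_0\in\{\pm1\}^m$, and $\boldsymbol\xi_s$ arises from $\boldsymbol\xi_{s-1}$ by replacing the entries in a set $T_s\subseteq\mathcal T$ with $g_{s-1}$. Its *length* is $|g_0|+\sum_{s=1}^N|g_s-g_{s-1}|$. •

**Lemma 5.3** (***Duality***). The multiplier $\kappa(\mathbf c)$ is the supremum of the lengths of all runs.

*Proof:* Write $P_\tau\mathbf x=\mathbf x+(\tau-\mathbf c^\top\mathbf x)\mathbf c/M$ for the projection onto $\mathcal B(\mathbf c,\tau)$. Let $Z_T$ set the entries in $T$ to zero. Since $Z_T$ does not increase $|\cdot|_{\mathbf c}$, it suffices to consider the points
$$\mathbf x=P_{\tau_0}Z_{T_1}P_{\tau_1}\cdots Z_{T_N}P_{\tau_N}\mathbf 0.$$
With $\bar\phi=\sum_j\mu_j\phi^j/M$, we have
$$[\boldsymbol\phi,P_\tau\mathbf y]=\tau\bar\phi+[\boldsymbol\phi-\bar\phi\mathbf 1,\mathbf y],\qquad[\boldsymbol\phi,Z_T\mathbf y]=[Z_T\boldsymbol\phi,\mathbf y].$$
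The run defined by $\boldsymbol\xi_0$ and the sets $T_s$ satisfies $Z_{T_s}(\boldsymbol\xi_{s-1}-g_{s-1}\mathbf 1)=\boldsymbol\xi_s-g_{s-1}\mathbf 1$. Removing the operators one by one from the left therefore gives
$$[\boldsymbol\xi_0,\mathbf x]=\tau_0g_0+\sum_{s=1}^N\tau_s(g_s-g_{s-1}).$$
It remains to maximize over $\boldsymbol\xi_0$, the sets $T_s$ and $\tau_s\in[-1,1]$. ∎

For $0<b\le M$, let $\sigma(b)$ be the smallest subset mass $\mu(S)$ that is at least $b$. Define
$$\Lambda(b)=1+\int_{\mu_1}^b\frac{4\sigma(v)}{(\sigma(v)+v)^2}\,dv,\qquad \mu_1\le b\le M.$$
We use repeatedly that
$$\sigma\mapsto 4\sigma/(\sigma+v)^2\ \text{ is decreasing for }\sigma\ge v.\tag{7}$$
In particular, the integrand is at most $1/v$.

**Lemma 5.4** (***Length of a run***). Let $b_0$ be the mass of the lighter of the two sign classes of $\boldsymbol\xi_0$. If $b_0=0$, the run has length $1$. Otherwise its length is at most $2-4b_0/M+\Lambda(b_0)$.

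*Proof:* If $b_0=0$, the run is constant, so let $b_0>0$. For $|u|\le1$ and $b:=\Delta/(1+|u|)\in[0,M]$, define
$$V(u,\Delta)=\begin{cases}\Delta/\mu_1,& b\le\mu_1,\\ |u|+\Lambda(b),& b\ge\mu_1.\end{cases}$$
This function is continuous, nonnegative, even in $u$ and nondecreasing in $\Delta$. Put
$$\Delta_s=\sum_j\mu_j(\xi_s^j-g_s)^+=\sum_j\mu_j(g_s-\xi_s^j)^+.$$
We claim that
$$V(g_{s+1},\Delta_{s+1})\le V(g_s,\Delta_s)-|g_{s+1}-g_s|.\tag{8}$$

By reflection, assume $g_{s+1}\ge g_s$. For $u\in[g_s,g_{s+1}]$, let
$$\Delta(u)=\sum_j\mu_j(\xi_s^j-u)^+,\qquad\omega(u)=\mu(\{j:\xi_s^j>u\}).$$
Then $\Delta(g_s)=\Delta_s$. The replaced entries equal $g_s\le g_{s+1}$, so $\Delta_{s+1}\le\Delta(g_{s+1})$. It is thus enough to show that $V(u,\Delta(u))$ decreases at rate at least $1$.

Let $g_s<u<g_{s+1}$. Some entry of $\boldsymbol\xi_{s+1}$ exceeds $u$, and that entry was not replaced. Hence $\omega\ge\mu_1$ and $\Delta>0$. All entries lie in $[-1,1]$, so
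$$\Delta\le\omega\,(1-u).\tag{9}$$
Outside a finite set we have $d\Delta/du=-\omega$, and so $b=\Delta(u)/(1+|u|)$ satisfies
$$\frac{db}{du}=\frac{b-\omega}{1-u}\quad(u<0),\qquad\frac{db}{du}=-\frac{\omega+b}{1+u}\quad(u>0).$$
By (9), $b$ is nonincreasing. The interval therefore splits into finitely many pieces, inside each of which $\omega$, $\sigma(b)$ and the sign of $u$ are constant. There are three cases.

1. If $b\le\mu_1$, then $dV/du=-\omega/\mu_1\le-1$.
2. If $b>\mu_1$ and $u<0$, then $|u|$ decreases at rate $1$ and $\Lambda(b)$ does not increase.
3. If $b>\mu_1$ and $u>0$, then (9) gives $b\le\omega$ and $(\omega+b)(1+u)\le2\omega$. Since $\omega$ is a subset mass, $b\le\sigma(b)\le\omega$. By (7),
$$\frac{dV}{du}\le1-\frac{4\omega}{(\omega+b)^2}\cdot\frac{\omega+b}{1+u}\le-1.$$

This proves (8). Summing over $s$, the length is at most $|g_0|+V(g_0,\Delta_0)$. Finally, $|g_0|=1-2b_0/M$ and $\Delta_0=b_0(1+|g_0|)$, so $V(g_0,\Delta_0)=|g_0|+\Lambda(b_0)$. ∎

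We can now evaluate the multiplier.

**Theorem 5.5** (***Harmonic law for the budget multiplier***). Under (SA1) and (SA2), with a shared price vector $\mathbf c$, the following hold.

1. For every $\mathbf c$,
$$H(\mathbf c)-\tfrac12\ \le\ \kappa(\mathbf c)\ \le\ H(\mathbf c)+\sum_{k=2}^m\theta_k^2\ \le\ 2H(\mathbf c)-1.$$
2. We have $\ln m-\frac12\le\kappa(\mathbf c)\le\ln m+1+2\ln(c^m/c^1)$. The supremum of $\kappa(\mathbf c)$ over all $\mathbf c$ is $2m-1$.
3. If all topics have the same price and $q=\lfloor(m+2)/4\rfloor$, then
$$\kappa(\mathbf c)=1-\frac{4q}{m}+\sum_{l=1}^q\frac{2}{2l-1}=\ln m+\gamma+O(m^{-2}).\tag{10}$$

*Proof:* For $m=1$ every run has length $1$, and all claims hold. Let $m\ge2$.

For Claim 1, take $S_k=\{1,\dots,k\}$ with the opposing signs. Lemma 5.1, (6) and $\theta_2\ge\frac12$ give
$$\kappa(\mathbf c)\ge\sum_{k=2}^m|h_k-h_{k-1}|\ge2\theta_2+\sum_{k=3}^m\theta_k\ge H(\mathbf c)-\tfrac12.\tag{11}$$
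For the upper bound, $\sigma\le M$ and (7) give
$$\Lambda(M)-\Lambda(b_0)\ge\frac{4M}{M+b_0}-2\ge2-\frac{4b_0}{M}.$$
Hence $\kappa(\mathbf c)\le\Lambda(M)$ by Lemmas 5.3 and 5.4.

We now bound $I_k=\Lambda(M_k)-\Lambda(M_{k-1})$ for $k\ge2$, using $-\ln(1-y)\le y+y^2$ on $[0,\frac12]$. If $\theta_k\le\frac12$, then $I_k\le-\ln(1-\theta_k)\le\theta_k+\theta_k^2$.

If $\theta_k>\frac12$, then $M_{k-1}<\mu_k$. A set of mass greater than $M_{k-1}$ contains a topic $j\ge k$, so $\sigma(v)\ge\mu_k$ for $v>M_{k-1}$. Therefore
$$I_k\le\int_{M_{k-1}}^{\mu_k}\frac{4\mu_k\,dv}{(\mu_k+v)^2}+\int_{\mu_k}^{M_k}\frac{dv}v=4\theta_k-2-\ln\theta_k\le\theta_k+\theta_k^2.$$
Summing over $k$, with $\Lambda(M_1)=\theta_1=1$ and $\theta_k^2\le\theta_k$, proves Claim 1.

The inequalities in Claim 2 follow from $H(\mathbf c)\ge\ln m$ and $\Lambda(M)\le1+\ln(M/\mu_1)$. Claim 1 gives $\kappa\le2m-1$. If all ratios $c^{k}/c^{k-1}$ tend to infinity, then $\theta_k\to1$ and $|h_k|\to1$ in the construction above. The bound of Lemma 5.1 then tends to $2m-1$.

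For Claim 3, the lengths of runs depend only on ratios of masses, so let all $\mu_j=1$. Then $\sigma(v)=\lceil v\rceil$ and $\Lambda(l)-\Lambda(l-1)=2/(2l-1)$ for $l\ge2$. By Lemma 5.4, a run has length at most
$$1+\sum_{l=1}^{b_0}\Big(\frac2{2l-1}-\frac4m\Big).$$
The summands are nonnegative exactly for $l\le q$, which gives the upper bound in (10).

For the lower bound, note that $2\le2q\le m$. Let $\boldsymbol\phi$ alternate $+1,-1$ on the first $2q$ topics and equal $+1$ afterwards. With $S_k=\{1,\dots,k\}$, the sequence $h_k$ begins
$$1,\ 0,\ \tfrac13,\ 0,\ \dots,\ \tfrac1{2q-1},\ 0.$$
It then rises monotonically to $h_m=1-2q/m$ and ends with $h_{m+1}=0$. Its total variation is the value in (10), and Lemma 5.1 applies. The expansion follows from $\sum_{l\le q}2/(2l-1)=\ln(4q)+\gamma+O(q^{-2})$ and $|4q-m|\le2$. ∎

For $m=1,\dots,6$, formula (10) gives $1,\ 1,\ \frac53,\ 2,\ \frac{11}5,\ \frac73$. With equal prices, amplification thus begins at three topics. It also affects an agent's total spending.

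**Corollary 5.6** (***Total spending***). For a shared price vector $\mathbf c$, the supremum of $\mathbf c^\top\mathbf x$ over all responses is $(\kappa(\mathbf c)+1)/2$. Moreover, for $m\ge2$ there are a friendly path and a $\delta>0$ with the following property. No budget rises, each falls by at most $\delta$, and some agent's equilibrium spending rises by at least $(H(\mathbf c)-1)\delta/4$.

*Proof:* We have $\mathbf c^\top\mathbf x\le|\mathbf x|^+_{\mathbf c}=(|\mathbf x|_{\mathbf c}+\mathbf c^\top\mathbf x)/2$. On $\mathcal O$, the right side is at most $(\kappa+1)/2$ immediately after a projection $P_\tau$, and no $Z_T$ increases it. This proves the upper bound.

Conversely, by Lemma 4.2, $\kappa$ is approached by points of $\mathcal O$ whose last projection is $P_{\pm1}$. By symmetry we may take it to be $P_1$. Setting their negative entries to zero gives points of $\mathcal O$ with $\mathbf c^\top\mathbf x\to(\kappa+1)/2$, and Lemma 4.5 applies.

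For the last claim, use the sets and signs of (11). Put $\tau_k=-1$ if $k<m$ and $h_{k+1}>h_k$, and $\tau_k=0$ otherwise. Then (5) is the upward variation of $h_1,\dots,h_m$. As $h_1=-1$, this is at least half of the total variation, so it exceeds $(H(\mathbf c)-1)/2$. Since $\mathbf c^\top\mathbf y_m=0$, we get $|\mathbf y_m|^+_{\mathbf c}>(H(\mathbf c)-1)/4$. Append a projection that removes the negative entries, and apply Lemma 4.5. ∎

**Remark 5.7** (***Agents that do not exhaust their budgets***). The analysis in [1] divides the agents into those that exhaust their budgets and those that do not. Under shared prices, Corollary 5.6 shows that the second class is robust. An agent whose unspent budget exceeds $(\kappa(\mathbf c)+3)\delta/2$ remains in it when all budgets change by at most $\delta$. This test does not require the values of the weights. •

## VI. When Few Budgets Change

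Large amplification requires many budgets to change together. We begin with a single change.

**Theorem 6.1** (***Effect of a single budget***). Consider an instance with a shared price vector $\mathbf c$. Raise the budget of agent $\ell$ by $\delta>0$, keep the other budgets fixed, and let $\mathbf x=\mathbf z^*(\mathbf B')-\mathbf z^*(\mathbf B)$. Then:

1. $\mathbf x_\ell\ge\mathbf 0$ and $\mathbf c^\top\mathbf x_\ell\le\delta$.
2. $|\mathbf c^\top\mathbf x_i|\le\delta$ for every agent $i$.

Moreover, $\kappa_1(\mathbf c)=2(1-\mu_1/M)$ for $m\ge2$.

*Proof:* Call $\mathcal G$ *admissible* if it is nonempty, closed, convex, symmetric about $\mathbf 0$, and invariant for $\mathcal B(\mathbf c,0)$ and every $\mathcal Z_j$. For such a set, (4) holds with left side zero at every $i\ne\ell$. A positive maximum of $\rho(\mathbf x_i)$ cannot occur at such an $i$. Hence
$$\mathbf x_\ell\in\mathcal G\ \implies\ \mathbf x_i\in\mathcal G\quad\text{for all }i.\tag{12}$$

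Consider the norm
$$R(\mathbf y)=\max_j(y^j/c^j)^++\max_j(-y^j/c^j)^+.$$
Setting an entry to zero does not increase $R$. The projection $P_0$ shifts all ratios $y^j/c^j$ by the same amount, after which zero lies between the smallest and the largest. So $P_0$ does not increase $R$ either. The balls of $R$ are therefore admissible, and (12) gives $R(\mathbf x_k)\le R(\mathbf x_\ell)$ for all $k$.

Let $d=\sum_k|a_{\ell k}|$. At equilibrium, (3) reads
$$(\hat w_\ell^j+d)\frac{x_\ell^j}{c^j}=\sum_ka_{\ell k}\frac{x_k^j}{c^j}-(\lambda_\ell'-\lambda_\ell)+\frac{\nu_\ell'^{\,j}-\nu_\ell^j}{c^j}.$$
Suppose $\mathbf x_\ell$ has entries of both signs. Let the ratio $x_\ell^j/c^j$ be largest at $j_1$ and smallest at $j_2$. Then $\nu_\ell'^{\,j_1}=\nu_\ell^{j_2}=0$. Subtracting the equation for $j_2$ from that for $j_1$ gives
$$(\eta+d)R(\mathbf x_\ell)\le\sum_k|a_{\ell k}|R(\mathbf x_k)\le d\,R(\mathbf x_\ell),$$
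a contradiction. So $\mathbf x_\ell\ge\mathbf 0$ or $\mathbf x_\ell\le\mathbf 0$.

Claim 1 is trivial if $\mathbf x=\mathbf 0$, so assume otherwise. Complementarity gives $(\boldsymbol\nu_i'-\boldsymbol\nu_i)^\top\mathbf x_i\le0$ and $\lambda_i'\mathbf c^\top\mathbf x_i\ge0$ for all $i$, and $\lambda_i\mathbf c^\top\mathbf x_i\le0$ for $i\ne\ell$. Therefore
$$0<\mathbf x^\top\mathbf J\mathbf x=\sum_i\Big[(\lambda_i-\lambda_i')\mathbf c^\top\mathbf x_i+(\boldsymbol\nu_i'-\boldsymbol\nu_i)^\top\mathbf x_i\Big]\le\lambda_\ell\,\mathbf c^\top\mathbf x_\ell.$$
Thus $\lambda_\ell>0$, so agent $\ell$ exhausted its original budget and $0<\mathbf c^\top\mathbf x_\ell\le\delta$. This proves Claim 1.

Next, put $\beta=1-\mu_1/M$ and
$$\mathcal L=\{\mathbf y:|\mathbf y|_{\mathbf c}\le1\},\qquad\mathcal Q=\{\mathbf y:|\mathbf y|_{\mathbf c}^+\le1,\ |{-\mathbf y}|_{\mathbf c}^+\le1\}.$$
If $\mathbf c^\top\mathbf y\ge0$, then $P_0\mathbf y\le\mathbf y$, and so $|{-P_0\mathbf y}|^+_{\mathbf c}=|P_0\mathbf y|^+_{\mathbf c}\le|\mathbf y|^+_{\mathbf c}$. Together with symmetry, this shows that $\mathcal Q$ is admissible.

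The vertices of $\mathcal L$ on the $j$th axis are mapped by $P_0$ into $(1-\mu_j/M)\mathcal Q$, so $P_0\mathcal L\subseteq\beta\mathcal Q$. Hence $\mathcal G=\operatorname{conv}(\mathcal L\cup\beta\mathcal Q)$ is admissible. By Claim 1 and (12), every $\mathbf x_i$ lies in $\delta\mathcal G\subseteq\delta\mathcal Q$. This proves Claim 2.

A cut is a raise with $\mathbf B$ and $\mathbf B'$ exchanged, so we also obtain $\kappa_1\le\max\{1,2\beta\}=2\beta$ for $m\ge2$. The reverse inequality follows from Lemma 5.1 and (6), with $S_1=\{1\}$ and $S_2=\mathcal T$. ∎

The last result shows that the effects of separate changes can add up until they reach the order of the harmonic bound.

**Theorem 6.2** (***Effect of $r$ budgets***). Under (SA1) and (SA2), for every shared price vector $\mathbf c$ and every $r\ge1$,
$$\tfrac14\min\{r,H(\mathbf c)\}\le\kappa_r(\mathbf c)\le2\min\{r,H(\mathbf c)\}.$$
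For equally priced topics and fixed $r$, $\kappa_r\to2r$ as $m\to\infty$.

*Proof:* Changing the budgets one at a time gives $\kappa_r\le r\kappa_1\le2r$. Theorem 5.5 gives $\kappa_r\le2H(\mathbf c)$.

For the lower bound, let $k_1=1$, and let $k_{s+1}$ be the first index $k$ with $M_k\ge2M_{k_s}$, for as long as one exists. This yields $k_1<\dots<k_N$. Put $k_{N+1}=m+1$. Then
$$\sum_{k_s\le k<k_{s+1}}\theta_k\le1+\frac{M_{k_{s+1}-1}-M_{k_s}}{M_{k_s}}<2,$$
so $N\ge H(\mathbf c)/2$.

Apply Lemma 5.1 to the first $N'=\min\{r,N\}$ sets $S_s=\{1,\dots,k_s\}$, with the opposing signs. If $N'=1$, the bound is $1$. Otherwise, (6) shows that the first term is at least $1$ and each of the next $N'-2$ terms is at least $\frac12$. In both cases $\kappa_r\ge N'/2$, as required.

For equal prices, take nested sets of sizes $1,L,\dots,L^r$, where $L=\lfloor m^{1/r}\rfloor$. As $m\to\infty$, each of the $r$ differences in (6) tends to $2$. ∎

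## VII. Numerical Example

The extremal paths above use widely separated weights, but amplification already appears with two friends. Let $\mathbf c=(1,1,1)$, $a_{12}=8$, and
$$\mathbf D_1=\operatorname{diag}(1,52,52),\quad\mathbf D_2=\mathbf I,\quad\mathbf p_1=(228,24,24),\quad\mathbf p_2=(30,30,30).$$
The following equilibria are exact and can be checked by substitution in (2).

| $(B_1,B_2)$ | $\mathbf z_1^*$ | $\mathbf z_2^*$ | $(\lambda_1,\lambda_2)$ |
|---|---|---|---|
| $(60,60)$ | $(20,20,20)$ | $(20,20,20)$ | $(208,10)$ |
| $(90,30)$ | $(48,21,21)$ | $(26,2,2)$ | $(4,180)$ |

A transfer of $30$ units changes the allocations of agent $2$ by $42$ units in total. This agent spends more on topic $1$ although its budget is halved. The ratio $7/5$ is below $\kappa=5/3$, as Theorem 5.5 requires. It exceeds $\kappa_1=4/3$, so no single budget change could produce it in any instance with these prices.

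## VIII. Conclusions

For undirected networks with very weak antagonism and a finite price list, we showed that the worst-case response of opinions to budgets is described by successive projections in the space of topics. Under shared prices, changing $r$ budgets gives a worst-case amplification of order $\min\{r,H(\mathbf c)\}$. We found the exact constant for a single change, and for arbitrarily many changes when the topics are equally priced. Closed forms for $\kappa(\mathbf c)$ at general prices, and for $\kappa_r$ at intermediate $r$, remain open.

## References

[1] P. Wankhede, N. Mandal, S. Martínez and P. Tallapragada, "Multi-topic projected opinion dynamics for resource allocation," *IEEE Conf. on Decision and Control*, pp. 3469–3476, 2025. arXiv:2509.07847.

[2] M. Taylor, "Towards a mathematical theory of influence and attitude change," *Human Relations*, vol. 21, 1968.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociology*, vol. 15, 1990.

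[4] V. Thota and A. Bizyaeva, "Constraint-induced redistribution of social influence in nonlinear opinion dynamics," arXiv:2604.05140, 2026.

[5] S. Dafermos, "Sensitivity analysis in variational inequalities," *Math. Oper. Res.*, vol. 13, 1988.

[6] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Math. Oper. Res.*, vol. 20, 1995.

[7] F. Parise and A. Ozdaglar, "Sensitivity analysis for network aggregative games," arXiv:1706.08693, 2017.

[8] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, vol. 114, 2019.

[9] R. Aharoni, P. Duchet and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[10] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

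[11] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[12] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[13] H. F. Weinberger, "Invariant sets for weakly coupled parabolic and elliptic systems," *Rend. Mat.*, vol. 8, 1975.

[14] G. Shi, K. H. Johansson and Y. Hong, "Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[15] R. V. Chacon and J. B. Walsh, "One-dimensional potential embedding," *Séminaire de Probabilités X*, 1976.
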